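# Minimax Rates for Stochastic Entropic Optimal Transport with Bounded Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic solvers for optimal transport (OT) maximize a dual objective using samples of the input measures. Genevay, Cuturi, Peyré and Bach obtained the rate $O(1/\sqrt k)$ after $k$ samples in the semi-discrete case, and advocated entropic regularization as a way to converge faster. We determine how much faster any method can be, in the worst case over costs with values in $[0,1]$ and for regularization $0<\varepsilon\le1$. For a known target with at most $J\ge2$ atoms, the best expected semi-dual suboptimality is, up to universal constants,
$$\varepsilon\sqrt{\frac{J\wedge k}{k}}\;\log\Big(1+\frac{e^{1/\varepsilon}}{\sqrt{(J\wedge k)\,k}}\Big).$$
We treat three setups. *(i)* In the discrete case, the lower bound applies to every incremental method until it has read a constant fraction of the rows of the cost matrix. *(ii)* In the semi-discrete case, the rate $1/k$ sets in only after $\max(e^{1/\varepsilon},e^{2/\varepsilon}/J)$ samples, and solving the discretized problem is sample-optimal in every regime. *(iii)* When both measures are arbitrary and sampled, the optimal dual suboptimality is of order $\varepsilon\log(1+e^{1/\varepsilon}/k)$.

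## 1 Introduction

In many applications of optimal transport, a distribution is available only through a sampler. Genevay, Cuturi, Peyré and Bach [1] observed that this is enough, because the dual and semi-dual objectives are expectations. When the target has $J$ atoms, they apply averaged stochastic gradient descent (SGD) to the semi-dual, with rate $O(1/\sqrt k)$. This method remains in use at large scale [2].

For $\varepsilon>0$ the objective is smooth and, up to translation, locally strongly concave, so a rate $1/k$ is eventually possible. On the other hand, $\varepsilon$ is usually small and $J$ is large. To know how far the guarantee of [1] can be improved, one must therefore follow $J$, $k$ and $\varepsilon$ together. We do so with no assumption on the source measure, and with only boundedness assumed of the cost.

**Previous works.** Faster rates for SGD on the regularized semi-dual appear in [3, 4], with constants that depend on the curvature at the optimum. For $\varepsilon=0$, the bound of [5] for projected SGD is of order $\sqrt{J/k}$ for costs in $[0,1]$. That paper also proves a rate $1/k$ under regularity assumptions on the source and the cost, and a lower bound for map estimation with two atoms.

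A second line of work studies the problem obtained by discretizing the measures. Rigollet and Stromme [6] prove dimension-free rates $1/k$. Their constants are exponential and not optimized: the Polyak–Łojasiewicz inequality they use carries a factor $e^{5/\varepsilon}$. Further upper bounds for the transport cost are given in [7, 8]. Minimax lower bounds are known for the cost and the coupling density under power costs on a cube [9], and for potentials in a bounded-interaction regime [10]. To our knowledge, none of these results determines the joint dependence of the suboptimality on $J$, $k$ and $\varepsilon$.

General lower bounds for stochastic convex optimization [11] do not apply directly, since their hard objectives need not be semi-duals. The closest precedent for the phenomenon found here is due to Hazan, Koren and Levy [12]. They showed that the curvature of the logistic loss yields a fast worst-case rate only after exponentially many samples.

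**Contributions.** Let $0\le c\le1$, $0<\varepsilon\le1$, $k\ge1$ and $2\le J\le\infty$. Set
$$K=e^{1/\varepsilon},\qquad s=\sqrt{\frac{J\wedge k}{k}},\qquad \rho_\varepsilon(J,k)=\varepsilon s\log\Big(1+\frac K{ks}\Big).$$
We prove that no algorithm using $k$ samples can guarantee an expected semi-dual suboptimality below a constant times $\rho_\varepsilon(J,k)$ (Theorem 3). We then show that the solution of the discretized problem attains this bound (Theorem 4). The rate has three regimes.

| Number of samples | Order of $\rho_\varepsilon(J,k)$ |
|---|---|
| $k\le J\wedge K$ | $1+\varepsilon-\varepsilon\log k$ |
| $J\le k\le K^2/J$ | $\sqrt{J/k}\,\big(1+\varepsilon-\frac\varepsilon2\log(Jk)\big)$ |
| $k\ge\max(K,K^2/J)$ | $\varepsilon K/k$ |

In particular, regularization gains at most a constant factor as long as $Jk\le e^{1/\varepsilon}$. Once the rate $1/k$ is reached, its constant does not depend on $J$.

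For arbitrary targets we also identify the minimax error up to an additive term that vanishes with $\varepsilon$ (Theorem 6), and we find the optimal rate for the dual objective when both measures are sampled (Theorem 7). All these results count samples, not arithmetic operations or memory.

The main lower bound uses Assouad's hypercube method [13], and the upper bounds use replace-one stability [14]. The new ingredients are a stability estimate that loses only one factor $K$, and a truncation of the potential that combines this estimate with uniform convergence.

**Notations.** We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The notation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We write $\mu f=\int f\,d\mu$ and $\mathrm{TV}(\beta,\beta')=\sup_A|\beta(A)-\beta'(A)|$. We often use $\log(1+ab)\le a\log(1+b)$ for $a\ge1$ and $b\ge0$.

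## 2 Optimal Transport: Dual Gaps and Stability

Throughout, $c:\mathcal X\times\mathcal Y\to[0,1]$ is measurable and $0<\varepsilon\le1$. Other cost ranges follow by rescaling. The kernel $\kappa=e^{-c/\varepsilon}$ takes values in $[1/K,1]$. Potentials are bounded measurable functions.

**Dual and Semi-dual Gaps.** For probability measures $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal Y$, the objectives of [1] are
$$F(u,v)=\mu u+\nu v-\varepsilon\iint e^{(u(x)+v(y)-c(x,y))/\varepsilon}\,d\mu(x)\,d\nu(y),$$
$$H_\mu(v)=\mu v^{c,\varepsilon}+\nu v-\varepsilon,\qquad v^{c,\varepsilon}(x)=-\varepsilon\log\int\kappa(x,y)e^{v(y)/\varepsilon}d\nu(y).$$
One has $H_\mu(v)=\max_uF(u,v)$, and the common supremum is the regularized cost $W(\mu,\nu)$. Since $H_\mu$ is affine in $\mu$, the function $W(\cdot,\nu)$ is convex. A maximizer of $H_\mu$ exists and is unique $\nu$-almost everywhere up to an additive constant [15].

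We call $W(\mu,\nu)-H_\mu(v)$ the *gap* of $v$. It equals $\varepsilon$ times the relative entropy of the optimal plan with respect to the plan $e^{(v^{c,\varepsilon}+v-c)/\varepsilon}\mu\otimes\nu$ induced by $v$. Our results can thus also be read as rates for estimating the plan.

**Minimax Formulation.** An algorithm knows $c$, $\nu$ and $\varepsilon$. It receives $k$ independent samples of $\mu$, may use additional randomness, and returns a potential $\hat v$. Define
$$R_\varepsilon(J,k)=\sup_{c,\nu}\ \inf_{\hat v}\ \sup_\mu\ \mathbb E\big[W(\mu,\nu)-H_\mu(\hat v)\big].$$
The first supremum runs over all spaces, all costs with values in $[0,1]$, and all targets supported on at most $J$ points. For $J=\infty$ the target is unrestricted. The model includes SGD with any step sizes, averaging or preconditioning.

**Stability of Scalings.** The next proposition underlies all our upper bounds. Like Doeblin's argument for Markov chains, it exploits the lower bound on the kernel.

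**Proposition 1.** *Let $\beta,\beta'$ be probability measures on $\mathcal Y$ and let $x_1,\dots,x_n\in\mathcal X$. Put*
$$z_i=\int\kappa(x_i,y)\,d\beta(y),\qquad \chi_i(A)=\frac1{z_i}\int_A\kappa(x_i,y)\,d\beta(y),$$
*and define $z_i',\chi_i'$ from $\beta'$ in the same way. If $\sum_i(\chi_i'(A)-\chi_i(A))\le r$ for all measurable $A$, then*
$$\mathrm{TV}(\beta,\beta')\sum_i\frac1{z_i}\le rK,\qquad \sum_i\Big(\frac1{z_i}-\frac1{z_i'}\Big)_+\le4rK.$$

*Proof.* Taking complements shows that the hypothesis is symmetric in $\beta$ and $\beta'$. Let $\delta=\mathrm{TV}(\beta,\beta')$, which we may assume positive. Given a set $A$, write $z_i=P_i+Q_i$, where $P_i$ is the integral over $A$ and $Q_i$ the integral over $A^c$. Split $z_i'=P_i'+Q_i'$ likewise.

First choose $A$ such that $\beta'\ge\beta$ on $A$ and $\beta'\le\beta$ on $A^c$. Then $P_i'\ge P_i+\delta/K$ and $Q_i'\le Q_i-\delta/K$, so
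$$\chi_i'(A)=\frac{P_i'}{P_i'+Q_i'}\ge\frac{P_i+\delta/K}{P_i+Q_i}=\chi_i(A)+\frac\delta{Kz_i}.$$
Summing over $i$ gives the first inequality.

Next let $\gamma=1+2\delta$, and choose $A$ such that $\beta'\ge\gamma\beta$ on $A$ and $\beta'\le\gamma\beta$ on $A^c$. From $2\delta\beta(A)\le\beta'(A)-\beta(A)\le\delta$ we get $\beta(A^c)\ge1/2$, hence $Q_i\ge1/(2K)$. Since $P_i'\ge\gamma P_i$ and $Q_i'\le\gamma Q_i$, the difference
$$\chi_i'(A)-\chi_i(A)=\frac{Q_i}{z_i}-\frac{Q_i'}{z_i'}$$
is nonnegative and is at least $Q_i(1/z_i-\gamma/z_i')$. Thus $\sum_i(1/z_i-\gamma/z_i')_+\le2rK$. Finally, $(\gamma-1)\sum_i1/z_i'\le2rK$ by the first inequality with $\beta$ and $\beta'$ exchanged. Adding these two bounds gives the second inequality. ∎

## 3 Discrete Optimal Transport

**A Family of Hard Problems.** Let $\mathcal X=\mathcal Y=\{1,\dots,m\}$, let $\nu$ be uniform, and let $c(i,j)=\mathbf 1_{i\ne j}$. This is the squared Euclidean cost on the vertices of a regular simplex. Set
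$$\Lambda=\frac{K-1}m,\qquad \lambda=\frac\Lambda{1+\Lambda},\qquad \eta=1-\lambda,\qquad \varphi(\tau)=|\tau|\log(1+\Lambda|\tau|).$$
Given $v$, add a constant so that the numbers $b_i=e^{v_i/\varepsilon}$ have mean one. Then $\frac1m\sum_j\kappa(i,j)b_j=\frac{K-1+m}{mK}(\lambda b_i+\eta)$, and therefore
$$H_\mu(v)=B+\varepsilon\Big[\frac1m\sum_i\log b_i-\sum_i\mu_i\log(\lambda b_i+\eta)\Big],\tag{1}$$
where $B=H_\mu(0)$ does not depend on $\mu$.

**Lemma 2.** *Write $\mu_i=(1+\tau_i)/m$. Then*
$$0\le W(\mu,\nu)-B\le\frac\varepsilon m\sum_i\varphi(\tau_i).$$
*If moreover $m\le K$ and $|\tau_i|=a\in(0,1]$ for all $i$, then $W(\mu,\nu)-B\ge\varepsilon\varphi(a)/64$.*

*Proof.* The choice $v=0$ gives $W\ge B$. For the upper bound, put $e^{h_i}=\lambda b_i+\eta$. Then
$$\log b_i-h_i\le b_ie^{-h_i}-1=(1-e^{-h_i})/\Lambda.$$
Since $\sum_i(e^{h_i}-1)=0$, the bracket in (1) is at most
$$\frac1m\sum_i\Big[|\tau_i||h_i|-\frac2\Lambda(\cosh h_i-1)\Big].$$
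The $i$-th term is maximal at $|h_i|=\operatorname{arsinh}(\Lambda|\tau_i|/2)\le\log(1+\Lambda|\tau_i|)$, so it is at most $\varphi(\tau_i)$.

For the last claim, note that half of the $\tau_i$ are positive. Let $q=a\Lambda/8$ and $b_i=1-\operatorname{sign}(\tau_i)\,q/(1+q)$. The bracket in (1) equals
$$\frac a2\log\Big(1+\frac{2\lambda q}{1+\eta q}\Big)-\frac12\log\Big(1+\frac{(1-\lambda^2)q^2}{1+2q}\Big).$$
Since $m\le K$ and $K\ge e$, we have $\lambda\ge1/3$. Also $\eta q=a\lambda/8\le a/8$. The first term is thus at least $\frac a2\log(1+q/2)\ge\frac a4\log(1+q)$. The subtracted term is at most $\eta q\cdot\frac q{1+q}\le\frac a8\log(1+q)$. Their difference is at least $\frac a8\log(1+q)\ge\varphi(a)/64$. ∎

**Stochastic and Incremental Methods.** Part (b) below covers the stochastic averaged gradient method of [1], which reads one row of the cost matrix per iteration.

**Theorem 3 (Lower bound).** *Let $0<\varepsilon\le1$, $k\ge1$ and $2\le J\le\infty$. Consider the problem above, with $m$ the largest even integer not exceeding $\min(J,K,2k)$.*

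*(a) Every algorithm that receives $k$ independent samples of $\mu$ has expected gap $\gtrsim\rho_\varepsilon(J,k)$ for some $\mu$.*

*(b) Let $I\ge C_0k$, where $C_0$ is a universal constant. Every algorithm that adaptively reads at most $k$ rows of the matrix $(c(x_i,j))_{i\le I,\,j\le m}$ has expected gap $\gtrsim\rho_\varepsilon(J,k)$ for some $\mu=\frac1I\sum_{i\le I}\delta_{x_i}$.*

*Proof.* (a) Let $a=\sqrt{m/k}/256$. Draw $\sigma$ uniformly from $\{\pm1\}^{m/2}$ and define $\mu^\sigma$ by $\tau_{2l-1}=-\tau_{2l}=a\sigma_l$. Let $\bar\sigma$ and $\bar\mu$ be the conditional means of $\sigma$ and $\mu^\sigma$ given the sample.

If $\sigma$ and $\sigma'$ differ in one coordinate, the relative entropy between $\mu^\sigma$ and $\mu^{\sigma'}$ is $\frac{2a}m\log\frac{1+a}{1-a}\le6a^2/m$. The quantity $\mathbb E|\bar\sigma_l|$ is the total variation distance between the laws of the sample given $\sigma_l=1$ and given $\sigma_l=-1$. By convexity and Pinsker's inequality,
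$$\mathbb E|\bar\sigma_l|\le\sqrt{3ka^2/m}\le1/128.$$
Now $H_\mu$ is affine in $\mu$, and $\varphi(a\bar\sigma_l)\le|\bar\sigma_l|\varphi(a)$. Lemma 2 therefore gives
$$\mathbb EH_{\mu^\sigma}(\hat v)=\mathbb EH_{\bar\mu}(\hat v)\le\mathbb EW(\bar\mu,\nu)\le B+\frac{\varepsilon\varphi(a)}{128}.\tag{2}$$
It also gives $W(\mu^\sigma,\nu)\ge B+\varepsilon\varphi(a)/64$. The gap averaged over $\sigma$ is thus at least
$$\frac{\varepsilon\varphi(a)}{128}\gtrsim\psi(m),\qquad\text{where }\psi(m)=\varepsilon\sqrt{\frac mk}\log\Big(1+\frac K{\sqrt{mk}}\Big).$$
The function $\psi$ is increasing and satisfies $\psi(2m)\le\sqrt2\,\psi(m)$. Hence $\psi(m)\gtrsim\psi(J\wedge k\wedge K)$. If $J\wedge k\le K$, the right side equals $\rho_\varepsilon(J,k)$. Otherwise $K<k$, and it is $\psi(K)\gtrsim\varepsilon K/k\ge\rho_\varepsilon(J,k)$.

(b) Draw $\sigma$ as before, then draw $x_1,\dots,x_I$ independently from $\mu^\sigma$. By convexity, $\mathbb EW(\mu,\nu)\ge B+\varepsilon\varphi(a)/64$.

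We may assume that exactly $k$ distinct rows are read. Given $\sigma$, they form an independent sample of $\mu^\sigma$, with empirical measure $\hat\mu$, and the unread rows remain independent with law $\mu^\sigma$. The conditional mean of $\mu$ given the observations is then $\frac kI\hat\mu+(1-\frac kI)\bar\mu$. By convexity, (2) and $W\ge B$,
$$\mathbb EH_\mu(\hat v)\le B+\frac{\varepsilon\varphi(a)}{128}+\frac kI\,\mathbb E\big[W(\hat\mu,\nu)-B\big].$$
The variables $\tau_i=m\hat\mu_i-1$ satisfy $\mathbb E\tau_i^2\le a^2+2m/k\lesssim a^2$. Moreover $\varphi(\tau)\le(|\tau|/a+\tau^2/a^2)\varphi(a)$ for all $\tau$. By Lemma 2, the last expectation is $\lesssim\varepsilon\varphi(a)$. For $C_0$ large enough, the average gap is at least $\varepsilon\varphi(a)/256$. ∎

The same proof applies with $m=2$. For $k\ge K^2$, it shows that a gap of order $\varepsilon K/k$ is already unavoidable for two points on the real line.

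## 4 Semi-Discrete Optimal Transport

Let $x_1,\dots,x_k$ be independent samples of an arbitrary measure $\mu$. Let $\hat\mu$ be their empirical measure, and let $\hat v$ maximize $H_{\hat\mu}$. This is the discretization approach that [1] uses as a baseline.

**Theorem 4 (Matching upper bound).** *Let $0\le c\le1$ and $0<\varepsilon\le1$. For all $\mu$, $\nu$ and $k\ge1$,*
$$\mathbb E\big[W(\mu,\nu)-H_\mu(\hat v)\big]\le\varepsilon\log(1+2K/k).\tag{3}$$
*If $\nu$ is supported on at most $J$ points, this expectation is $\lesssim\rho_\varepsilon(J,k)$. Consequently,*
$$R_\varepsilon(J,k)\asymp\rho_\varepsilon(J,k)\qquad\text{for all }k\ge1\text{ and }2\le J\le\infty.$$

For a bounded function $w$ on $\mathcal Y$, write
$$z_w(x)=\int\kappa(x,y)e^{w(y)}d\nu(y),\qquad \chi_w(x,A)=\frac1{z_w(x)}\int_A\kappa(x,y)e^{w(y)}d\nu(y).$$
The dependence on $J$ enters through the following lemma, proved in Appendix A.

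**Lemma 5.** *Suppose that $\nu$ is supported on at most $J\le k$ points. Let $D(p)$ be the supremum of $|\hat\mu g-\mu g|$ over all functions $g=\chi_w(\cdot,A)$ with $\mu g\le p$, and let $D=D(1)$. Then $\mathbb ED^2\lesssim s^2$, and $\mathbb ED(p)\lesssim sp^{1/4}$ for $p\ge s$.*

*Proof of Theorem 4.* Normalize $w=\hat v/\varepsilon$ so that $\beta=e^w\nu$ is a probability measure. The optimality condition reads
$$\frac1k\sum_i\chi_w(x_i,\cdot)=\nu,\qquad\text{that is,}\qquad e^{-w(y)}=\frac1k\sum_i\frac{\kappa(x_i,y)}{z_w(x_i)}.\tag{4}$$
Let $w'$ and $\beta'$ be obtained after replacing $x_k$ by an independent copy. For any bounded function $f$ on $\mathcal X$ built from $w$, with counterpart $f'$ built from $w'$, exchangeability gives
$$\mathbb E(\mu-\hat\mu)f=\mathbb E[f'(x_k)-f(x_k)].\tag{5}$$
Take $f=\log z_w$ and $\Delta=f'(x_k)-f(x_k)$. Since $\mathbb EW(\hat\mu,\nu)\ge W(\mu,\nu)$, the expected gap is at most
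$$\mathbb E[H_{\hat\mu}(\hat v)-H_\mu(\hat v)]=\varepsilon\,\mathbb E\Delta.$$

*Step 1: stability.* By (4), Proposition 1 applies to $x_1,\dots,x_{k-1}$ with $r=1$. As $1/z_w(x_k)\le K$, its two conclusions yield
$$\mathrm{TV}(\beta,\beta')\sum_{i\le k}\frac1{z_w(x_i)}\le2K,\qquad |e^{-w}-e^{-w'}|\le\frac{5K}k.\tag{6}$$
For the second bound we used (4) and the symmetry between $w$ and $w'$.

Let $\omega=z_w(x_k)^{-1}/\sum_{i\le k}z_w(x_i)^{-1}$, so that $\mathbb E\omega=1/k$. Since $z_{w'}\le z_w+\mathrm{TV}(\beta,\beta')$,
$$\Delta\le\log(1+2K\omega).\tag{7}$$
Jensen's inequality now proves (3).

If $J\ge k$ or $K\le ks$, the right side of (3) is already $\lesssim\rho_\varepsilon(J,k)$. Assume therefore that $J<k$ and $K>ks$, and set
$$L=\log\Big(1+\frac K{ks}\Big)\ge\log2,\qquad t_0=\log\frac{ks}K\in[-L,0],\qquad t_1=\log\frac1s.$$
We must show that $\mathbb E\Delta\lesssim sL$. We cut the potential at the levels $t_0$ and $t_1$. Its lower part is stable, its middle part is handled by uniform convergence, and its upper part is rarely used.

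*Step 2: levels below $t_0$.* Put $f_t=\log z_{w\wedge t}$. Because $e^{-(w\wedge t)}=\max(e^{-w},e^{-t})$, the second bound in (6) implies
$$\|f_t-f_t'\|_\infty\le\|w\wedge t-w'\wedge t\|_\infty\le\log(1+5Ke^t/k).\tag{8}$$
By (5), it follows that $\mathbb E(\mu-\hat\mu)f_{t_0}\le5s$.

*Step 3: levels between $t_0$ and $t_1$.* Differentiation in $t$ gives
$$f_{t_1}-f_{t_0}=\int_{t_0}^{t_1}g_t\,dt,\qquad g_t=\chi_{w\wedge t}(\cdot,\{w>t\}).$$
For $t\le0$ we use $(\mu-\hat\mu)g_t\le D$.

For $t>0$, observe that truncation lowers $w$ only on $\{w>t\}$, so it lowers the share of that set. By (4) and Markov's inequality,
$$\hat\mu g_t\le\hat\mu\chi_w(\cdot,\{w>t\})=\nu(w>t)\le e^{-t}.\tag{9}$$
Hence either $\mu g_t\le2e^{-t}$ or $D>e^{-t}$. In both cases,
$$(\mu-\hat\mu)g_t\le D(2e^{-t})+e^tD^2.$$
Let $\Delta_1=f'_{t_1}(x_k)-f_{t_1}(x_k)$. Identity (5), Step 2 and Lemma 5 give
$$\mathbb E\Delta_1\lesssim s+s|t_0|+\int_0^{t_1}\big(se^{-t/4}+s^2e^t\big)\,dt\lesssim sL.$$

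*Step 4: levels above $t_1$.* Let $T=f'(x_k)-f'_{t_1}(x_k)\ge0$. Since $f\ge f_{t_1}$, we have $\Delta-\Delta_1\le T$. Also $|\Delta_1|\le5L$ by (8), while (7) gives
$$\Delta\le\log\Big(1+\frac{2K}{ks}\Big)+\big(\log(ks\omega)\big)_+\le2L+ks\omega.$$
Using $T\wedge M\le(1+M)(1-e^{-T})$, valid for $T,M\ge0$, we obtain
$$\Delta-\Delta_1\le(T\wedge7L)+ks\omega\le(1+7L)(1-e^{-T})+ks\omega.$$
Finally,
$$1-e^{-T}=1-\frac{z_{w'\wedge t_1}(x_k)}{z_{w'}(x_k)}\le\chi_{w'}(x_k,\{w'>t_1\}).$$
The point $x_k$ is independent of $w'$. By (9), the right side therefore has expectation
$$\mathbb E\,\mu\chi_w(\cdot,\{w>t_1\})\le e^{-t_1}+\mathbb ED\lesssim s.$$
Together with $\mathbb E[ks\omega]=s$, this gives $\mathbb E[\Delta-\Delta_1]\lesssim sL$. The upper bound follows, and Theorem 3(a) gives the matching lower bound on $R_\varepsilon(J,k)$. ∎

**Comparison with SGD.** The experiments of [1] fix the size of the discretization while SGD keeps drawing new samples. Theorem 4 concerns an equal number of samples. In that comparison, no method improves the worst-case gap of discretization by more than a constant factor.

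**The Unregularized Limit.** On the problems of Section 3, the regularized and unregularized semi-duals differ by at most $\varepsilon(1+\log m)$, uniformly in $v$. Letting $\varepsilon\to0$ in Theorem 3 gives a lower bound of order $\min(1,\sqrt{J/k})$ at $\varepsilon=0$. For $k\ge J$, the general bound of [5] is thus optimal in both $J$ and $k$.

## 5 Continuous Optimal Transport

We now place no restriction on $\nu$. Our lower bounds persist if both measures must have densities. To see this, replace the points of Section 3 by disjoint intervals, spread the mass uniformly on each, and keep the cost constant on each pair of intervals. The position of a sample within its interval carries no information. By Jensen's inequality, averaging $v$ on each interval can only increase $H_\mu$.

**The Limit of Small Regularization.** For large targets, the bound (3) has the exact leading constant when $k\le K$.

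**Theorem 6.** *Let $0<\varepsilon\le1$, $k\ge1$ and $9k/\varepsilon^2\le J\le\infty$. Then*
$$\big|R_\varepsilon(J,k)-(1-\varepsilon\log k)_+\big|\lesssim\varepsilon\log(e/\varepsilon).$$
*In particular, for unrestricted targets and fixed $\delta\in(0,1)$, the number of samples needed to guarantee an expected gap $\delta$ is $\exp((1-\delta+o(1))/\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* By (3), $R_\varepsilon(J,k)\le(1-\varepsilon\log k)_++\varepsilon\log3$.

For the converse, let $n=\lceil1/\varepsilon\rceil+1$ and use the problem of Section 3 with $m=kn^2\le J$. Let $\mu$ be uniform on a uniformly random set $S$ of $kn$ points. In (1), take $b_i=\eta$ on $S$, and take $b$ constant off $S$ so that its mean is one. This constant is at least one. Since $K/m\le1/\eta\le K$,
$$W(\mu,\nu)-B\ge\varepsilon\Big(\frac1n\log\eta-\log(2\eta)\Big)\ge1-\varepsilon\log(2m)-\frac1n.$$

Given the sample, $S$ is uniform among the sets of size $kn$ that contain it. The conditional mean $\bar\mu$ of $\mu$ thus has mass $1/(kn)$ at each observed point and at most $1/m$ at every other point. Hence $\mathrm{TV}(\bar\mu,\nu)\le1/n$. Every function $v^{c,\varepsilon}$ has oscillation at most one, and $W(\nu,\nu)=B$ by Lemma 2. So $H_{\bar\mu}(v)\le B+1/n$ for every $v$.

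As in (2), the average gap is at least $1-\varepsilon\log k-\varepsilon\log(2n^2)-2/n$. It is also nonnegative, which completes the proof. ∎

**Sampling Both Measures.** The kernel method of [1] receives independent samples $x_1,\dots,x_k$ of $\mu$ and $y_1,\dots,y_k$ of $\nu$. It returns two functions, and its objective is $F$. We give an optimal method for this problem, with no regularity assumption on the potentials.

By Sinkhorn's theorem [16], the optimal plan between the two empirical measures has entries $Z\alpha_i\kappa(x_i,y_j)\beta_j$, for a unique $Z>0$ and unique probability vectors $\alpha,\beta$. We regard $\alpha$ and $\beta$ as measures on the samples, and put
$$z(x)=\sum_j\kappa(x,y_j)\beta_j,\qquad \tilde z(y)=\sum_i\kappa(x_i,y)\alpha_i.$$
The marginal constraints give
$$Z=\frac1k\sum_i\frac1{z(x_i)}=\frac1k\sum_j\frac1{\tilde z(y_j)}\ge1.\tag{10}$$
With $\theta=3K/k$, define
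$$\hat u=-\varepsilon\log\Big(z+\frac\theta Z\Big),\qquad \hat v=-\varepsilon\log\Big(\tilde z+\frac\theta Z\Big)-\varepsilon\log\big((1+3\theta)Z\big).$$
The choice $\theta=0$ would give the usual extension of the Sinkhorn potentials outside the sample.

**Theorem 7.** *Let $0\le c\le1$, $0<\varepsilon\le1$ and $k\ge1$. For all $\mu$ and $\nu$,*
$$\mathbb E\big[W(\mu,\nu)-F(\hat u,\hat v)\big]\le5\varepsilon\log(1+9K/k).$$
*Conversely, for each such $\varepsilon$ and $k$ there is a cost with values in $[0,1]$ for which every algorithm using $k$ samples of each measure has worst-case expected dual suboptimality $\gtrsim\varepsilon\log(1+K/k)$.*

*Proof.* The lower bound follows from Theorem 3 with $J=\infty$, because $F(u,v)\le H_\mu(v)$ and an algorithm that knows $\nu$ can sample from it.

For the upper bound, replace $(x_k,y_k)$ by an independent copy $(x',y')$, and mark the resulting objects with primes. One row and one column have changed, so Proposition 1 applies to $x_1,\dots,x_{k-1}$ with $r=2$. It also applies with the two spaces exchanged. Adding the $k$-th term, which is at most $K$, and using (10), we obtain
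$$\mathrm{TV}(\beta,\beta')\le\theta/Z,\qquad\mathrm{TV}(\alpha,\alpha')\le\theta/Z,\qquad|Z-Z'|\le3\theta.$$
Since $Z,Z'\ge1$, it follows that
$$z'\le z+\frac\theta Z,\qquad\tilde z'\le\tilde z+\frac\theta Z,\qquad\frac1{1+3\theta}\le\frac{Z'}Z\le1+3\theta.\tag{11}$$

Consider first the exponential term of $F$. By (11),
$$e^{(\hat u(x')+\hat v(y')-c(x',y'))/\varepsilon}\le\frac{\kappa(x',y')}{Z'z'(x')\tilde z'(y')}.$$
The right side is $k^2$ times an entry of the primed plan. The rows and the columns are separately exchangeable, so its expectation is one. Since $(x',y')$ is independent of $(\hat u,\hat v)$, the double integral in $F(\hat u,\hat v)$ has expectation at most one.

For the linear terms, note that $\mathbb E\mu\hat u=\mathbb E\hat u'(x_k)$. By (11),
$$z'(x_k)+\frac\theta{Z'}\le z(x_k)\Big(1+\frac{2\theta+3\theta^2}{Zz(x_k)}\Big).$$
Moreover $\mathbb E[1/(Zz(x_k))]=1$ by (10). Jensen's inequality gives
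$$\mathbb E\mu\hat u\ge-\varepsilon\,\mathbb E\log z(x_k)-2\varepsilon\log(1+3\theta).$$
The same argument applies to $\hat v$. Altogether,
$$\mathbb EF(\hat u,\hat v)\ge-\varepsilon\,\mathbb E\log\big(Zz(x_k)\tilde z(y_k)\big)-\varepsilon-5\varepsilon\log(1+3\theta).$$
The first two terms on the right sum to the expected optimal value of the empirical dual. This is at least $W(\mu,\nu)$, because the empirical dual is an unbiased estimate of $F$ at every fixed pair of potentials. ∎

Some correction of the usual extension is necessary. Take $m=2$ with $c(i,j)=\mathbf 1_{i\ne j}$, and let $\mu=\nu$ give mass $1/(k+1)$ to the second point. With probability at least $e^{-2}$, neither sample contains that point. The potentials with $\theta=0$ then both equal one there, and their suboptimality is at least $\varepsilon K^2/(k+1)^2-2$.

## Conclusion

For costs in $[0,1]$ and $0<\varepsilon\le1$, the worst-case accuracy that $k$ samples can achieve on the semi-dual is $\rho_\varepsilon(J,k)$, up to universal constants. For a fixed number of atoms, the rate $1/\sqrt k$ of [1] can be improved to $1/k$, but only after about $e^{2/\varepsilon}/J$ samples and with a constant of order $\varepsilon e^{1/\varepsilon}$.

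The hard sources consist of separated clusters, and their Euclidean realization has a dimension that grows with $m$. Better rates remain possible for well-connected sources or in fixed dimension. Our optimal estimators also store the sample. We leave open whether a one-pass method with $O(J)$ memory attains $\rho_\varepsilon(J,k)$ in every regime.

## A Uniform Deviations of the Marginals

We use a standard consequence of the moment bound in [17] and the covering bound in [18]. Let $\mathcal C$ be a countable class of sets with VC dimension at most $V$, where $V\ge1$. Suppose that $P(C)\le p\le1$ for all $C\in\mathcal C$. If $P_k$ is the empirical measure of $k$ independent samples of $P$, then
$$\mathbb E\sup_{C\in\mathcal C}|P_k(C)-P(C)|\lesssim\sqrt{\frac{pV\log(e/p)}k}+\frac{V\log(e/p)}k.\tag{12}$$

We first bound the relevant VC dimension. Related bounds for demand at posted prices appear in [19].

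**Lemma 8.** *For $\zeta,w\in\mathbb R^J$, let $\ell_w(\zeta)$ be the smallest index maximizing $\zeta_j+w_j$. The sets $C_{w,A}=\{\zeta:\ell_w(\zeta)\in A\}$, with $w\in\mathbb R^J$ and $A\subset\{1,\dots,J\}$, form a class of VC dimension less than $6J$.*

*Proof.* Fix $n$ points and two vectors $w,w'$, and put $d=w'-w$. Suppose that a point has label $j$ under $w$ and label $j'\ne j$ under $w'$. Adding the two optimality inequalities gives $d_{j'}>d_j$, because the tie-breaking rule makes one of them strict.

Thus, if the two labelings differ, the sum of $d$ over the labels is strictly larger for $w'$ than for $w$. Distinct labelings therefore have distinct vectors of label counts, so there are at most $\binom{n+J-1}{J-1}$ labelings. For $n=6J$, the class cuts out at most $2^J(7e)^J<2^{6J}$ subsets. ∎

*Proof of Lemma 5.* Index the atoms of $\nu$ by $j$, with locations $y_j$ and positive weights $\nu_j$. Let $\xi_j$ be independent standard Gumbel variables, and set
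$$\zeta_j=\log\nu_j-c(x,y_j)/\varepsilon+\xi_j.$$
The Gumbel-max identity states that $\chi_w(x,A)=\mathbb P(\zeta\in C_{w,A}\mid x)$.

Let $P$ be the law of $\zeta$ when $x\sim\mu$. Attach an independent Gumbel vector to each $x_i$, and let $P_k$ be the resulting empirical measure. For $g=\chi_w(\cdot,A)$,
$$\mu g=P(C_{w,A}),\qquad\hat\mu g=\mathbb E[P_k(C_{w,A})\mid x_1,\dots,x_k].$$
By continuity in $w$, the supremum defining $D(p)$ can be restricted to a fixed countable family. Jensen's inequality, Lemma 8 and (12) give, for $s\le p\le1$,
$$\mathbb ED(p)\lesssim s\sqrt{p\log(e/p)}+s^2\log(e/p)\lesssim sp^{1/4}.$$
For $p>1$ we have $D(p)=D(1)$, so the bound still holds.

Changing one sample changes $D$ by at most $1/k$. By the Efron–Stein inequality, $\operatorname{Var}D\le1/k\le s^2$. Hence $\mathbb ED^2\lesssim s^2$. ∎
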